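# Monitoring Disjunctive Termination Arguments in Games: Soundness versus Linear Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disjunctive termination argument with $k$ ranking functions is usually checked by a safety query that remembers one earlier state. Tsukada, Unno, Padon and Shoham use such arguments in a Lagrangian for fixpoint logic. They observe that the query is unsound for games, because the proponent can adapt her moves to the remembered state. We ask whether a fixed number of other integer registers can replace that state, so that the query becomes sound for games and every proof by a linear (Presburger) invariant survives.

For $k\ge2$ the answer is no. For each $d$ we give a nest of $d$ loops, with two linear ranking functions, whose usual query has a linear invariant. Any monitor that sees one state at a time, is sound for all games, and has a linear invariant on this program needs $d$ registers. This holds even for alternating, noncomputable monitors, and the bound is attained. The same programs show that two linear ranking functions in disjunction can be worth arbitrarily many piecewise-linear lexicographic components.

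The obstacle is linearity. For games given by one least fixpoint, a deterministic monitor with $k+1$ registers is sound and complete. On transition systems, it turns every linear invariant of the usual query into a piecewise-polynomial invariant of degree at most $k$. If nothing is asked of the invariants, a sound and complete deterministic Presburger-definable monitor needs exactly two registers, for every $k\ge2$.

## 1 Introduction

Many termination provers work by reduction to safety. Terminator [6] accepts a finite set of ranking functions if, for any two states along a trace, some function in the set is smaller at the later state [17]. To check this condition, it extends the program with a *snapshot* of one nondeterministically chosen earlier state. A safety prover then searches for an inductive invariant of the extended program, typically in linear arithmetic.

Tsukada et al. [18] give this technique a new role. Finite sets of ranking functions form a semilattice, which is what their primal-dual procedure needs to make progress, and they use such sets in a Lagrangian for fixpoint logic. A formula of this logic describes a game between a proponent and an opponent. The Lagrangian evaluates the game while recording all visited states. They point out that a snapshot cannot replace this record, since a proponent who sees the snapshot can cheat by steering clear of it forever. Their implementation hides the snapshot from her by naming her choices with unknown functions. The safety query thus acquires a synthesis problem.

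In this paper we ask whether the snapshot is simply the wrong summary of the past. One could keep several snapshots, counters or running extrema, or let the players make claims and challenge them. We call any such device a *monitor*. A good monitor would have three properties:

- It is sound for games.
- It has a fixed number of registers, depending only on the number $k$ of ranking functions.
- It has a linear invariant whenever the snapshot does, so that the safety prover loses no proofs.

We show that for $k\ge2$ each pair of these properties is achievable, but the three together are not.

| Monitor | Sound for games | Registers | A linear snapshot invariant becomes |
|---|---|---|---|
| History | yes | unbounded | the same formula, for all stored values |
| Snapshot | no | $k$ | itself |
| Counting | yes | $k+1$ | piecewise polynomial of degree $\le k$ |

The hard instances are tiled loops. Such a program cuts a rectangle into vertical strips, each strip into horizontal strips, and so on to depth $d$. The two coordinates of the current cell form a disjunctive termination argument at every depth. A sound monitor with a linear invariant, however, needs as many registers as the program has loop counters.

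Our contributions are the following.

1. We prove that a sound monitor with a linear invariant on the tiled loop of depth $d$ has at least $d$ registers, and that $d$ suffice (Theorem 3.5). Hence the three properties are compatible only for $k=1$ (Corollary 3.6).
2. We deduce that this loop has no piecewise-linear lexicographic ranking function with fewer than $d$ components (Corollary 3.7). In contrast, two ranking functions in disjunction bound the ordinal height of a program by $\omega^2$ [3].
3. We give a sound and complete deterministic monitor with $k+1$ registers, and show that it preserves linear invariants of transition systems up to degree $k$ (Theorem 4.3).
4. We show that for $k\geq 2$ the least number of registers of a sound and complete deterministic Presburger-definable monitor is two (Theorem 4.4).

Throughout, games come from a single least fixpoint, and a monitor that wants to compare two states must store what it needs of the earlier one. The lower bound does not exclude monitors that grow with the program.

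Section 2 defines monitors, Section 3 proves the lower bound, and Section 4 presents the constructions. Section 5 discusses related work.

## 2 Monitors for Disjunctive Termination Arguments

This section defines monitors and characterizes their soundness. We write $\le$ for the componentwise order on $\mathbb N^k$ and $<_{\rm lex}$ for the lexicographic order. A set or function is *definable* if it is first-order definable in $(\mathbb Z,+,<)$. By quantifier elimination, every definable set is a Boolean combination of linear inequalities and congruences.

### 2.1 Problem setting

**Definition 2.1 (Game).** A *game* $G=(S,I,\mathrm{opt})$ has states $S$, initial states $I\subseteq S$, and a family $\mathrm{opt}(s)$ of subsets of $S$ for each state $s$. At $s$, the proponent chooses $Z\in\mathrm{opt}(s)$, and the opponent chooses the next state from $Z$. A player who cannot choose loses, and the proponent loses infinite plays. She *wins $G$* if she can win from every initial state. ∎

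An equation $P(x)\stackrel{\mu}{=}\varphi(P)(x)$ gives the game with $\mathrm{opt}(s)=\{Z\mid\varphi(Z)(s)\}$. A *transition system* is a game in which the only option at $s$ is the set of successors of $s$. The proponent wins it exactly when it terminates.

A sequence $u_0,u_1,\dots$ in $\mathbb N^k$ is *bad* if there are no $i<j$ with $u_i\le u_j$. By Dickson's lemma, bad sequences are finite. A tuple of ranking functions $R\colon S\to\mathbb N^k$ *certifies* $G$ if the proponent has a strategy under which she is never stuck and the $R$-values along every play are bad. For one $\mu$-equation, with her strategy skeleton substituted, this is the dual witness condition of the Lagrangian $L_{\rm Fix}$ of [18].

**Definition 2.2 (Monitor).** A *monitor* over an alphabet $\Sigma$ is a triple $\mathcal M=(W,w_0,\delta)$, where $w_0\in W$ and $\delta(w,a)$ is a family of subsets of $W$ for each $w\in W$ and $a\in\Sigma$. It *has $m$ registers* if $W\subseteq Q\times\mathbb Z^m$ for a finite set $Q$.

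Given a game $G$ and a labeling $\lambda\colon S\to\Sigma$, an *invariant* is a set $J\subseteq S\times W$ that contains $I\times\{w_0\}$ and satisfies, for every $(s,w)\in J$,
$$\exists V\in\delta(w,\lambda(s)).\ \ \forall w'\in V.\ \ \exists Z\in\mathrm{opt}(s).\ \ Z\times\{w'\}\subseteq J .$$
The monitor *accepts* $(G,\lambda)$ if an invariant exists. A definable invariant is called *linear*. ∎

So the monitor reads the current label, the proponent picks $V$, the opponent picks the new monitor state in $V$, and then the game makes a step. Both players see everything. Acceptance is the validity of a greatest-fixpoint formula with the extra parameter $w$. We do not require $\delta$ to be computable.

A monitor is *deterministic* if each $\delta(w,a)$ is either $\emptyset$ (it *rejects*) or of the form $\{\{w'\}\}$. A deterministic monitor is *definable* if its transition graph is.

**Definition 2.3.** A monitor is *sound* if it accepts $(G,\lambda)$ only when the proponent wins $G$. A monitor over $\mathbb N^k$ is *complete* if it accepts $(G,R)$ whenever $R$ certifies $G$. ∎

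Soundness has a consequence that does not mention games: a sound monitor carries its own ranking function.

**Lemma 2.4.** *A monitor is sound if and only if there is a partial function $\rho$ from $W$ to the ordinals, defined at $w_0$, with the following property. For all $w\in\operatorname{dom}\rho$, $a\in\Sigma$ and $V\in\delta(w,a)$, some $w'\in V\cap\operatorname{dom}\rho$ has $\rho(w')<\rho(w)$.*

*Proof.* Given $\rho$ and an invariant, the proponent simulates the monitor, stays in the invariant, and always takes a $w'$ of smaller rank. She is never stuck and the play is finite.

Conversely, let $W_\alpha$ be the set of $w$ such that, for every $a$, every $V\in\delta(w,a)$ meets $\bigcup_{\beta<\alpha}W_\beta$. Let $W_\infty=\bigcup_\alpha W_\alpha$, and let $\rho(w)$ be the least $\alpha$ with $w\in W_\alpha$. It remains to show that $w_0\in W_\infty$. Put
$$J=\{(a,w)\mid\text{some }V\in\delta(w,a)\text{ is disjoint from }W_\infty\}.$$
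Since the sequence $W_\alpha$ stabilizes, every $w\notin W_\infty$ occurs in a pair of $J$.

Suppose that $w_0\notin W_\infty$, and choose $a_0$ with $(a_0,w_0)\in J$. Consider the game on $\Sigma$, labeled by the identity, that starts at $a_0$ and lets the proponent choose any next state. Then $J$ is an invariant. All plays of this game are infinite, so the monitor is unsound. ∎

In particular, a deterministic monitor is sound exactly when it rejects every infinite sequence at some point. It is complete exactly when it rejects no bad sequence. For necessity, regard a bad sequence as a transition system. For sufficiency, take as invariant the pairs reached under a certifying strategy.

### 2.2 History and snapshot

The *snapshot monitor* over $\mathbb N^k$ has states $\{\bot\}\cup\mathbb N^k$, initial state $\bot$, and
$$\delta(p,u)=\begin{cases}\emptyset&\text{if }p\ne\bot\text{ and }p\le u,\\ \{\{p,u\}\}&\text{otherwise.}\end{cases}$$
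The opponent may keep the old snapshot or take a new one. This is the reduction of [6] and [18, §5.3], except that we store only the $R$-values of the earlier state, which are all that the reduction inspects.

The snapshot monitor is complete, because every snapshot is an earlier label of the play. For $k=1$ it is sound, by Lemma 2.4 with $\rho(\bot)=\omega$ and $\rho(p)=p$. For $k\geq2$ it is not [18, §7.2]. If the proponent can always choose between the labels $(0,1)$ and $(1,0)$, she picks one that differs from the snapshot.

**Definition 2.5.** A monitor over $\mathbb N^k$ *preserves linear invariants* if it has a linear invariant on every definable transition system, with definable $R$, on which the snapshot monitor has one. ∎

The *history monitor* stores the finite set $F$ of all earlier labels, and rejects $u$ if $p\le u$ for some $p\in F$. It is sound and complete. On a transition system, a snapshot invariant $J$ gives it the invariant "$(s,p)\in J$ for all $p\in F\cup\{\bot\}$". Its drawback is that $F$ is unbounded.

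**Example 2.6.** Hiding the snapshot behind a function of the current state is sound, but can lose certificates. Take initial states $a,b$, both leading to a state $v$. At $v$ the proponent chooses between terminal states $a'$ and $b'$. Let $R(a)=R(a')=(0,2)$, $R(b)=R(b')=(2,0)$ and $R(v)=(1,1)$. Then $R$ certifies the game, using the plays $a\,v\,b'$ and $b\,v\,a'$. No choice that depends only on $v$ works for this $R$. ∎

## 3 A Lower Bound for Linear Invariants

This section proves the main theorem. The idea is that a linear invariant with few registers cannot notice certain small changes of the loop counters. These changes can be directed against the flow of execution, and so they undo the progress that the monitor is meant to measure.

### 3.1 Tiled loops

**Definition 3.1.** The states of the transition system $T_d$ are the pairs $(b,t)\in\mathbb Z^d\times\mathbb Z^{d+2}$ with all $t_j\ge1$ and
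$$0\le b_j\le t_j-t_{j+2}\qquad(1\le j\le d).$$
A state is initial if $b_j=t_j-t_{j+2}$ for all $j$. A step finds the largest $\ell$ with $b_\ell\ge t_{\ell+2}$, subtracts $t_{\ell+2}$ from $b_\ell$, and resets $b_i$ to $t_i-t_{i+2}$ for all $i>\ell$. If there is no such $\ell$, the system stops. The parameters $t$ never change. The ranking functions are $R=(r_1,r_2)$, where
$$r_1=b_1+b_3+b_5+\cdots,\qquad r_2=b_2+b_4+b_6+\cdots .\qquad∎$$

Thus $T_d$ is a nest of $d$ loops, in which loop $j$ counts down from $t_j-t_{j+2}$ with stride $t_{j+2}$. It sweeps a $t_1\times t_2$ rectangle, and $(r_1,r_2)$ is the current position.

**Proposition 3.2.** *The snapshot monitor has a linear invariant on $(T_d,R)$.*

*Proof.* Let $e(j)$ be $1$ for odd $j$ and $2$ for even $j$, and let $o_j=b_j+b_{j-2}+b_{j-4}+\cdots$. Summing the bounds on $b_{j+2},b_{j+4},\dots$ gives
$$o_j\le r_{e(j)}<o_j+t_{j+2}.\tag{1}$$
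Let $J$ consist of all pairs $(s,\bot)$ and all pairs $(s,p)$ such that, for some $j$,
$$p_{e(i)}\ge o_i\ \text{ for all }i<j,\qquad p_{e(j)}\ge o_j+t_{j+2}.\tag{2}$$
By (1) and (2), $p_{e(j)}>r_{e(j)}$, so the monitor does not reject.

Consider a step of loop $\ell$. It leaves $o_i$ unchanged for $i<\ell$ and lowers $o_\ell$ by $t_{\ell+2}$. If (2) held with $j<\ell$, it still holds. If it held with $j\ge\ell$, then $p_{e(i)}\ge o_i$ for all $i\le\ell$ before the step, so (2) holds with $j=\ell$ after it. By (1), the last argument also applies to the new snapshot $p=R(s)$. ∎

### 3.2 Invisible moves

The next lemma is the only place where linearity is used. A vector is *lex-positive* if it is nonzero and its first nonzero entry is positive.

**Lemma 3.3.** *Let $m<d$, let $Q$ be finite, and let $J\subseteq\mathbb Z^d\times\mathbb Z^{d+2}\times(Q\times\mathbb Z^m)$ be definable. There are integers $C,H\ge1$ such that, for every $t$, there is a set $\mathcal H_t$ of at most $H$ affine hyperplanes of $\mathbb R^d$ with the following property. If $(b,t,w)\in J$ and $b$ lies on none of them, then $(b+v,t,w)\in J$ for some lex-positive $v\in\mathbb Z^d$ with $\|v\|_\infty\le C$.*

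*Proof.* Write $w=(q,x)$. For each $q$, describe $J$ by a quantifier-free formula. Let $N$ be a common multiple of the moduli in these finitely many formulas. List their inequalities as $h_i\ge0$, where
$$h_i=a_i\cdot b+f_i(t)+g_i\cdot x,$$
with integer vectors $a_i,g_i$ and integer affine functions $f_i$.

For each index set $X$ such that $\{a_i\mid i\in X\}$ does not span $\mathbb R^d$, fix a lex-positive $v_X\in N\mathbb Z^d$ orthogonal to these $a_i$. Let $C$ bound all $\|v_X\|_\infty$, and let $K$ bound all $|a_i\cdot v_X|$.

Given $(b,t,w)\in J$, let $X$ be the set of $i$ with $|h_i|\le K$ at this point. Suppose first that the $a_i$ with $i\in X$ do not span. Adding $v_X$ to $b$ preserves every congruence, the value of $h_i$ for $i\in X$, and the sign of $h_i$ for $i\notin X$. So $(b+v_X,t,w)\in J$.

Otherwise $X$ contains a set $Y$ of $d$ indices whose $a_i$ are independent. Since $m<d$, there are integers $\theta_i$ for $i\in Y$, not all zero and depending only on $Y$, with $\sum\theta_ig_i=0$. Then
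$$\sum\theta_ih_i=\Big(\sum\theta_ia_i\Big)\cdot b+\sum\theta_if_i(t)$$
is an integer of absolute value at most $K\sum|\theta_i|$, and $\sum\theta_ia_i\ne0$. So $b$ lies on one of $2K\sum|\theta_i|+1$ hyperplanes determined by $Y$ and $t$. Let $\mathcal H_t$ collect these hyperplanes over all $Y$. ∎

### 3.3 Trapping the execution

A partial function $f$ from states to ordinals *ranks* a transition system if it is defined on the initial states and, whenever $f(s)$ is defined and $s\to s'$, the value $f(s')$ is defined and smaller. For $J\subseteq S\times W$ and a partial function $\rho$ from $W$ to the ordinals, put
$$\rho_J(s)=\min\{\rho(w)\mid(s,w)\in J,\ w\in\operatorname{dom}\rho\}.$$
This is undefined if the set is empty.

**Proposition 3.4.** *Let $W\subseteq Q\times\mathbb Z^m$ with $Q$ finite and $m<d$, and let $J$ be definable. Then there is no $\rho$ for which $\rho_J$ ranks $T_d$.*

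The invisible move of Lemma 3.3 varies from state to state, and it may push an inner counter out of its range. We therefore construct a sheared box in which, at every point, either the invisible move or a piece of the execution stays inside.

*Proof.* Suppose that $\rho_J$ ranks $T_d$. Take $C$ and $H$ from Lemma 3.3, and put $A=C+1$ and $\varepsilon=1/(8dH)$. Choose an integer $E\ge\max\{A^d,(2A+1)/\varepsilon\}$ and fix the parameters
$$t_j=E^{\,d+3-j}\qquad(1\le j\le d+2).$$
From now on we identify the state $(b,t)$ with $b$.

*Step 1: the shear.* Define a linear map $U$ on $\mathbb Z^d$ by $(Ub)_1=b_1$ and $(Ub)_j=b_j+A(Ub)_{j-1}$. If $v$ is lex-positive and $\|v\|_\infty\le C$, then
$$0\le(Uv)_j<A^d\le t_{j+2}\qquad\text{for all }j.\tag{3}$$
Indeed, $Uv$ vanishes before the first nonzero entry of $v$. It is at least $1$ from that entry on, because $-C+A\cdot1=1$. The upper bound follows from $(Uv)_j\le A^j-1$, by induction on $j$.

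*Step 2: the box.* Rescale $\mathbb R^d$ by dividing the $j$-th coordinate by $t_j$. Normalize a rescaled hyperplane of $\mathcal H_t$ as $a\cdot\xi=c$ with $\|a\|_\infty=1$. Points within $\ell_\infty$-distance $\varepsilon$ of it satisfy $|a\cdot\xi-c|\le d\varepsilon$. Slicing along a coordinate with $|a_i|=1$ shows that they fill at most a fraction $4d\varepsilon=1/(2H)$ of the cube $[\frac14,\frac34]^d$. Hence some $\xi$ in this cube is at distance more than $\varepsilon$ from all the rescaled hyperplanes.

Let $z_j=\lfloor\xi_jt_j\rfloor$, write $y(b)=U(b-z)$, and define the finite set
$$B=\{b\in\mathbb Z^d\mid0\le y_j(b)<2t_{j+2}\text{ for all }j\}.$$
For $b\in B$ we have $b_j-z_j=y_j-Ay_{j-1}$, where $y_0=0$. So $|b_j-z_j|\le2At_{j+1}=2At_j/E$, and therefore
$$|b_j/t_j-\xi_j|\le(2A+1)/E\le\varepsilon .$$
Thus $B$ avoids the hyperplanes of $\mathcal H_t$. Moreover $\frac18\le b_j/t_j\le\frac78\le1-E^{-2}$, so every point of $B$ is a state.

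*Step 3: executions that end in the box.* Call $b$ *aligned after $j$* if $t_{i+2}$ divides $b_i$ for all $i>j$. Since $t_{i+2}$ divides $t_i$, a freshly reset loop $i$ runs through all multiples of $t_{i+2}$ in its range. This gives two facts.

- (a) Every state aligned after $0$ is reachable from the initial state.
- (b) Let $b,b'$ be states with $b'_i=b_i$ for $i<j$ and $b'_j=b_j-t_{j+2}$. If $b'$ is aligned after $j$, then $b\to^+b'$. Indeed, the loops inside loop $j$ finish, loop $j$ makes one step, and the inner loops then enumerate all aligned values.

We also have:

- (c) Any $(b_1,\dots,b_j)$ satisfying the first $j$ constraints of $B$ extends to a point of $B$ that is aligned after $j$. Indeed, for $i=j+1,\dots,d$ in turn, choose the multiple $b_i$ of $t_{i+2}$ for which $y_i=b_i-z_i+Ay_{i-1}$ lies in $[0,t_{i+2})$.

*Step 4: the contradiction.* By (a) and (c), $\rho_J$ is defined somewhere on $B$. Among the points of $B$ where it takes its least value, let $b$ be the lexicographically largest.

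Suppose that $y_j(b)\ge t_{j+2}$ for some $j$. Then $(b_1,\dots,b_{j-1},b_j-t_{j+2})$ satisfies the first $j$ constraints of $B$. By (c) and (b), it extends to some $b'\in B$ with $b\to^+b'$. So $\rho_J(b')<\rho_J(b)$, contradicting minimality.

Hence $y_j(b)<t_{j+2}$ for all $j$. Choose $w$ with $(b,t,w)\in J$ and $\rho(w)=\rho_J(b)$. Since $b$ avoids $\mathcal H_t$, Lemma 3.3 gives a lex-positive $v$ with $\|v\|_\infty\le C$ and $(b+v,t,w)\in J$. By (3), $b+v\in B$. Also $\rho_J(b+v)\le\rho(w)=\rho_J(b)$. Since $b+v>_{\rm lex}b$, this contradicts the choice of $b$. ∎

**Theorem 3.5.** *Let $\mathcal M$ be a sound monitor with $m$ registers over any alphabet, and let $\lambda$ be any labeling of $T_d$. If $\mathcal M$ has a linear invariant on $(T_d,\lambda)$, then $m\ge d$. Some sound monitor with $d$ registers has a linear invariant on $(T_d,R)$.*

*Proof.* Let $J$ be a linear invariant and take $\rho$ from Lemma 2.4. The function $\rho_J$ is defined on initial states, because $\rho(w_0)$ is defined.

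Suppose that $\rho_J(s)=\rho(w)$ with $(s,w)\in J$. Take the set $V$ provided by the invariant, and then $w'\in V$ with $\rho(w')<\rho(w)$. Every successor $s'$ of $s$ has $(s',w')\in J$, so $\rho_J(s')<\rho_J(s)$. Thus $\rho_J$ ranks $T_d$, and Proposition 3.4 gives $m\ge d$.

For the second claim, use a monitor in which the proponent announces a lexicographically decreasing sequence in $\mathbb N^d$. It is sound by Lemma 2.4. She announces the current $b$, and the invariant says that $b$ is below her previous announcement, if there is one. ∎

**Corollary 3.6.** *For $k\ge1$, a sound monitor over $\mathbb N^k$ that has finitely many registers and preserves linear invariants exists if and only if $k=1$.*

*Proof.* For $k=1$, take the snapshot monitor. For $k\ge2$, a monitor with $m$ registers fails on $T_{m+1}$, with $R$ padded by zeros, by Proposition 3.2 and Theorem 3.5. ∎

**Corollary 3.7.** *If a definable function $f$ into $\mathbb N^m$ decreases lexicographically along every transition of $T_d$, then $m\ge d$.*

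*Proof.* Apply Proposition 3.4 with $J$ the graph of $f$ and $\rho$ the order isomorphism from $(\mathbb N^m,<_{\rm lex})$ to $\omega^m$. ∎

In the terms of [18], declare every state of $T_d$ initial. Then $\{r_1,r_2\}$ is a dual witness for the CEGAR termination Lagrangian. The ICE termination Lagrangian has no dual witness among the definable lexicographic functions with fewer than $d$ components.

**Remark 3.8.** It does not help to reserve the monitor for games in which the proponent has real choices. Give her the additional option $\{s\}$ at every state $s$ of $T_d$. In the proof of Theorem 3.5 she cannot use this option at $(s,w')$, since that would give $\rho_J(s)\le\rho(w')<\rho_J(s)$. So the lower bound persists. Yet the strategy "never idle", together with Proposition 3.2, proves that she wins. ∎

## 4 Sound Monitors with Few Registers

This section shows that the lower bound disappears when invariants may be nonlinear. The tiled loops suggest why. The area $\sum_jb_jt_{j+1}$ that remains to be swept is a single quadratic ranking function for $T_d$. We now count the remaining area in general.

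### 4.1 The counting monitor

Write $|u|=u_1+\dots+u_k$ and $\Delta_n=\{u\in\mathbb N^k\mid|u|\le n\}$. The *counting monitor* has the initial state $\bot$ and the states $(n,c)$ with $c\in\Delta_n$. On input $u$ it acts as follows.

- From $\bot$ it moves to $(|u|,(|u|,0,\dots,0))$.
- From $(n,c)$ with $c=0$ it rejects.
- Otherwise it moves to $(n',c')$, where $n'=\max(n,|u|)$ and $c'$ is the lexicographic predecessor of $c$ in $\Delta_{n'}$.

To compute $c'$, decrement the last nonzero entry $c_j$, and if $j<k$ set $c_{j+1}$ to $n'-|c|+1$. So the monitor is deterministic and definable, and it has $k+1$ registers.

Let $\mathrm{pos}(n,c)$ be the number of elements of $\Delta_n$ that are lexicographically below $c$. We say that $(n,c)$ *covers* a downward-closed set $D\subseteq\mathbb N^k$ if
$$|D\cap\Delta_n|\le\mathrm{pos}(n,c).$$
The state $\bot$ covers every such set. The following is a form of Macaulay's theorem.

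**Lemma 4.1.** *If $(n,c)$ covers $D$, then so does $(n+1,c)$.*

*Proof.* See Appendix A. ∎

**Lemma 4.2.** *Suppose that $w$ covers $D$ and $u\in D$. Then the monitor does not reject $u$ in state $w$, and its next state covers every downward-closed $D'\subseteq D\setminus\{u\}$.*

*Proof.* If $w=\bot$, the next state has $\mathrm{pos}=|\Delta_{|u|}|-1$, and $D'$ misses $u\in\Delta_{|u|}$. If $w=(n,c)$, then $(n',c)$ covers $D$ by Lemma 4.1. Since $u\in D\cap\Delta_{n'}$, we have $\mathrm{pos}(n',c)\ge1$, so $c\ne0$. Finally, $\mathrm{pos}(n',c')=\mathrm{pos}(n',c)-1\ge|D'\cap\Delta_{n'}|$. ∎

A function is *piecewise polynomial of degree at most $k$* if its domain splits into finitely many definable sets, on each of which it is a rational polynomial of degree at most $k$. We use the following known fact [16, Lemma 4.1] (see also [19]). For a definable family of finite sets $X_p\subseteq\mathbb Z^k$, the function $p\mapsto|X_p|$ is piecewise polynomial of degree at most $k$.

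**Theorem 4.3.** *The counting monitor is sound and complete. Suppose that the snapshot monitor has a linear invariant on a transition system labeled by $R\colon S\to\mathbb N^k$. Then the counting monitor has an invariant given by definable conditions and one piecewise-polynomial inequality of degree at most $k$.*

*Proof.* The vector $c$ decreases lexicographically, so the monitor is sound.

Given a bad sequence $u_0,u_1,\dots$, let $D_i$ be the set of $u$ such that $u_j\not\le u$ for all $j<i$. Then $u_i\in D_i$ and $D_{i+1}\subseteq D_i\setminus\{u_i\}$. By Lemma 4.2 the sequence is not rejected, so the monitor is complete.

Now let $J$ be a linear snapshot invariant, and put
$$D(s)=\{u\in\mathbb N^k\mid\text{no }p\in\mathbb N^k\text{ has }(s,p)\in J\text{ and }p\le u\}.$$
This set is downward closed. It contains $R(s)$, because the snapshot monitor rejects at no pair of $J$.

Suppose that $(s,\bot)\in J$ and $s\to s'$. Then $J$ contains $(s',\bot)$, $(s',R(s))$, and every $(s',p)$ with $(s,p)\in J$. Hence $D(s')\subseteq D(s)\setminus\{R(s)\}$. By Lemma 4.2,
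$$\{(s,w)\mid(s,\bot)\in J\text{ and }w\text{ covers }D(s)\}$$
is an invariant of the counting monitor. Both sides of the inequality $|D(s)\cap\Delta_n|\le\mathrm{pos}(n,c)$ count definable families of finite subsets of $\mathbb Z^k$. So both are piecewise polynomial of degree at most $k$. ∎

The theorem also applies to proofs that use unknown functions, as in [18]. Fixing the proponent's choices as a function of the state gives a transition system, and an invariant for that system is an invariant for the game. For $k=2$ the degree is optimal among sound monitors with finitely many registers, by Corollary 3.6.

### 4.2 Two registers

If the form of the invariants is irrelevant, the number of registers need not even depend on $k$.

**Theorem 4.4.** *For every $k\ge2$, the least number of registers of a sound and complete deterministic definable monitor over $\mathbb N^k$ is two.*

*Proof.* One register can simulate any counter machine by storing $2^{n_1}3^{n_2}5^{n_3}\cdots$ [14]. Each instruction is a multiplication, a division or a divisibility test by a constant, and is therefore definable. Our monitor executes one instruction per input and repeats three phases.

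1. Copy the norm $|u|$ of the current input to the second register.
2. Transfer that register, one unit at a time, to the counter machine, and append the value to a list kept there.
3. Decide by exhaustive search whether the list is the list of norms of some bad sequence in $\mathbb N^k$. Reject if it is not.

Inputs that arrive during phases 2 and 3 are ignored. Subsequences of bad sequences are bad, so the monitor is complete.

If it never rejects on some infinite input, it samples an infinite list. The bad sequences whose norms form a prefix of this list make up an infinite, finitely branching tree. König's lemma then gives an infinite bad sequence, which is impossible. So the monitor is sound.

Appendix B shows that one register is not enough. ∎

## 5 Related Work and Concluding Remarks

The question comes from Tsukada et al. [18], who show by an example that one snapshot is unsound under angelic choice. Theorem 3.5 extends this observation to all monitors with a fixed number of registers: each is unsound or loses a linear invariant. Kura and Unno [11] study least-to-greatest fixpoint transformations through game semantics and relate them to the game of [18]. We are not aware of an earlier lower bound on the number of parameters that such a transformation needs in order to retain linear invariants.

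Replacing a least fixpoint by a greatest fixpoint with counters is the method of Kobayashi et al. [9, 10]. The latter paper compares its semantic power with that of lexicographic and disjunctive arguments. The counting monitor is a deterministic variant of this idea. Its completeness rests on Macaulay's theorem [13], which Moreno Socías [15] and León Sánchez and Ovchinnikov [12] used to identify extremal sequences for Dickson's lemma. The part of Theorem 4.3 that we add is the translation of invariants. Theorem 3.5 shows that no fixed number of counters can make this translation linear.

Disjunctive and lexicographic arguments have been compared experimentally [7], by ordinal height [2, 3], and by the length of executions [8]. The bounds on height and length are governed by the number of ranking functions. Corollary 3.7 shows that the number of piecewise-linear components is not. Ben-Amram and Lee [1] prove lower bounds for ranking functions of size-change programs. Those bounds concern restricted forms of expressions, on instances with a growing number of size-change variables. Register lower bounds are also known for recognizing a given language with affine updates [4]. By Theorem 4.4, the obstruction here is of a different kind, since it lies entirely in the invariant.

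Two questions remain. We do not know whether degree $k$ in Theorem 4.3 is necessary for $k\ge3$. Also, our constructions treat one least fixpoint, and we have not determined their cost under fixpoint alternation.

## A Proof of Lemma 4.1

Macaulay's theorem [5, 13] states the following. Among all sets of a given number of monomials of degree $n$ in $x_1,\dots,x_{k+1}$, the set of the lexicographically largest ones has the fewest multiples of degree $n+1$.

Identify $u\in\Delta_n$ with $x_1^{u_1}\cdots x_k^{u_k}x_{k+1}^{n-|u|}$. The multiples of degree $n+1$ of a set $X\subseteq\Delta_n$ then form the set
$$\nabla X=X\cup\{u+\mathbf e_i\mid u\in X,\ 1\le i\le k\}\subseteq\Delta_{n+1},$$
where $\mathbf e_i$ is the $i$-th unit vector.

Let $X=\Delta_n\setminus D$ and $Y=\{u\in\Delta_n\mid u\ge_{\rm lex}c\}$. The hypothesis says that $|Y|\le|X|$, so $|\nabla Y|\le|\nabla X|$. Since $D$ is downward closed, $\nabla X\subseteq\Delta_{n+1}\setminus D$.

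We claim that $\nabla Y$ contains every $u\in\Delta_{n+1}$ with $u\ge_{\rm lex}c$. This is clear if $|u|\le n$. Otherwise let $u_i$ be the last nonzero entry of $u$. It suffices to show that $u-\mathbf e_i\ge_{\rm lex}c$. If not, then $u-\mathbf e_i<_{\rm lex}c<_{\rm lex}u$. So $c$ agrees with $u-\mathbf e_i$ on the first $i$ entries and has a nonzero later entry. This gives $|c|\ge n+1$, a contradiction.

Therefore
$$|\Delta_{n+1}|-\mathrm{pos}(n+1,c)\le|\nabla Y|\le|\nabla X|\le|\Delta_{n+1}|-|D\cap\Delta_{n+1}|.\qquad∎$$

## B The Lower Bound in Theorem 4.4

Suppose that a deterministic definable monitor with at most one register is sound and complete. Join $w$ to $w'$ if some input takes $w$ to $w'$. By soundness, the part of this graph reachable from $w_0$ has no infinite path, so each reachable state has an ordinal height.

Lexicographically decreasing sequences in $\mathbb N^2$, padded with zeros, are bad and hence are not rejected. By induction on $\omega\cdot a+b$, the state reached after such a sequence ending in $(a,b)$ has height at least $\omega\cdot a+b$. The heights of reachable states form an initial segment of the ordinals. So for every $i\ge1$ there is a reachable state $w_i$ of height exactly $\omega\cdot i$.

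The successor sets form a definable family of subsets of $Q\times\mathbb Z$. By quantifier elimination, there is one modulus $N$ such that each of them differs by a finite set from a union of sets of the form
$$\{q\}\times\{x\mid x\equiv r\ (\mathrm{mod}\ N),\ x>0\}\quad\text{or}\quad\{q\}\times\{x\mid x\equiv r\ (\mathrm{mod}\ N),\ x<0\}.$$
There are finitely many such unions. Hence the successor sets of $w_i$ and $w_j$ differ by a finite set for some $i<j$. But $w_j$ has infinitely many successors of height at least $\omega\cdot i$, and $w_i$ has none. This is a contradiction. ∎
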